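# Minimum rate: A deconfounding principle for causal generative models

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal generative models with a latent confounder are trained with the ELBO, often with more latent capacity than needed. The ELBO ties all models that fit the data, and these can assign any value to a causal effect, however good the proxies are. We prove that the KL term of the ELBO, its *rate*, breaks this tie correctly. Suppose that a confounder with finitely many states has $m$ proxies of strength $\varepsilon$. Once $m\varepsilon$ exceeds a constant, the true model is the unique fit of least rate among models on *all* latent spaces. Interventional and counterfactual queries are then answered exactly, and training with the $\beta$-ELBO approaches these answers as $\beta\downarrow1$. The threshold $m\asymp1/\varepsilon$ is sharp, and lies far below the $1/\varepsilon^2$ proxies needed to estimate an individual's confounder. For an arbitrary confounder, possibly continuous, we prove consistency down to $\varepsilon=m^{-1/2-o(1)}$ without smoothness or bridge functions. This exponent is also sharp.

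## 1 Flexible latent variables and hidden confounding

Deep latent-variable models offer a simple recipe for causal inference under hidden confounding. One fits a generative model that follows the causal graph, lets its latent variable stand in for the confounder, and intervenes on the fitted model [17]. DeCaFlow, by Almodóvar et al. [3], applies this recipe to general graphs and to counterfactuals, with one training run per dataset.

The difficulty is that identifiability theorems constrain the *fitted* model as well as the true one. The formal query-identifiability result of [3], for example, requires the fitted latent variable to be complete given a proxy. Training does not enforce this, and one spare latent coordinate can produce any causal effect (Proposition 2). Yet the experiments in [3] show that oversized latent spaces do little harm and that more proxies help. The authors attribute the first observation to the regularization in the ELBO. This raises the question we study:

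*Can an information penalty alone select the true confounder among all latent variables that explain the data?*

The ELBO itself cannot, but its rate term can, when used to break ties. For $m$ proxies of strength $\varepsilon$, and under the assumptions of Section 4, our results are as follows.

| Confounder | The fit of least rate is correct | It can be wrong |
|---|---|---|
| Finitely many states | exactly, if $m\ge C/\varepsilon$ (Theorem 3) | if $m\le c/\varepsilon$ (Theorem 6a) |
| Arbitrary | as $m\to\infty$, if $\varepsilon\ge m^{-1/2-o(1)}$ (Theorem 5) | if $\varepsilon=m^{-\alpha}$, for any $\alpha>1/2$ (Theorem 6b) |

The fitted model is not told the size or type of the confounder, nor which variables are proxies. These results do not come from the confounder being nearly observed. The proxies of one individual carry $O(m\varepsilon^2)$ nats about it, which is only $O(\varepsilon)$ at the threshold of Theorem 3.

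### 1.1 Related works

**Identification with proxies.** Causal effects can be identified through bridge functions [15, 18], and latent laws through tensor or operator decompositions [2, 12]. These results give uniqueness within a class restricted by cardinality or completeness. Cui and Xu [7] allow a flexible prior and obtain asymptotic identifiability for generalized linear decoders. We compare the true model with every model that factorizes over the graph.

**Consistency of deep causal models.** Rissanen and Marttinen [20] single out consistency as the open question for these models. They prove it for a linear-Gaussian model with a one-dimensional latent variable, and exhibit failures with a redundant latent dimension or a binary confounder. The deconfounder [24] assumes that the confounder can be estimated for each individual, and D'Amour [8] shows that fitting the data does not in general identify effects.

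**Information penalties.** Alemi et al. [1] observed that models with equal ELBO can differ in rate. Reweighting the rate gives the $\beta$-ELBO [11]. For a graph without edges, the least rate is Wyner's common information [25, 26], and the related common entropy has been used in causal discovery [14]. The generating variable is known to be optimal for some special sources, including binary symmetric and equicorrelated Gaussian ones [26]. Closest to our work is the Gaussian one-factor model, where trace or determinant minimization recovers the factor when no variable dominates the others [9, 10, 21]. In general, uniqueness of a factorization does not settle uniqueness in Wyner's problem [13]. To our knowledge, Theorem 3 is the first exact-recovery theorem for this criterion in a nonparametric class.

**Techniques.** We borrow the idea of an interpolating certificate from super-resolution and convex tensor decomposition [6, 23], and the polar forms of polynomials from [19].

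## 2 Confounded models and causal queries

Let $X=(X_v)_{v\in V}$ be the observed variables and $\mathcal G$ a known DAG on $V$. Each $X_v$ takes values in a Euclidean or finite space. All latent spaces are standard Borel, and $\|\cdot\|$ is the $L^1$ (total variation) norm.

**Definition 1.** The *true model* has a hidden confounder $Z$ and positive densities
$$p_z(x)=\prod_{v}p_v(x_v\mid x_{\mathrm{pa}(v)},z).$$
The observational density is $p=\mathbb E\,p_Z$. A *candidate* consists of a latent variable $S$ with any prior $\rho$, a decoder $q_s(x)=\prod_v q_v(x_v\mid x_{\mathrm{pa}(v)},s)$, and an encoder $\mathrm{enc}(ds\mid x)$.

Latent values have no intrinsic meaning, so we compare the random distributions $q_S$ and $p_Z$ through the Wasserstein distance
$$D=\inf_{\text{couplings of }S\sim\rho\text{ and }Z}\ \mathbb E\|q_S-p_Z\|.$$
Thus $D=0$ means that the candidate is the true model, up to relabeling and duplicating latent states.

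**Definition 2.** An *intervention* replaces the mechanism of a treatment $T\in V$ by a density $\gamma$. It produces the laws $p^\gamma=\mathbb E\,p_Z^\gamma$ and $q^\gamma=\mathbb E\,q_S^\gamma$. For counterfactuals, let all $X_v$ be real-valued. Generate each by applying its conditional quantile function, given its parents and the latent variable, to an independent uniform noise. Let $X^\gamma$ be the intervened copy of $X$, which shares the latent variable and all noises except that of $T$. The *counterfactual law* is the law of $(X,X^\gamma)$.

This is the counterfactual semantics of causal normalizing flows [3]. For discrete $T$, hard interventions are included. Write $\varrho=\gamma(X_T)/p_T(X_T\mid X_{\mathrm{pa}(T)},Z)$.

**Lemma 1.** *For every $\Gamma>0$,*
$$\|q^\gamma-p^\gamma\|\le 2|V|\big(\Gamma D+\mathbb E[\varrho\,\mathbf 1\{\varrho>\Gamma\}]\big).$$
*If $D\to0$ along a sequence of candidates, their interventional laws converge in total variation and their counterfactual laws converge weakly, both to the true ones. If $D=0$, both are exact.*

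It therefore suffices to control $D$. All proofs are in the appendix.

## 3 Training by minimum rate

A candidate defines two joint laws of $(X,S)$: the generative law $M=\rho(ds)\,q_s(dx)$ and the inference law $J=p(dx)\,\mathrm{enc}(ds\mid x)$. Its *gap* and *rate* are
$$K=\mathrm{KL}(J\,\|\,M),\qquad R=\mathbb E_p\,\mathrm{KL}\big(\mathrm{enc}(\cdot\mid X)\,\|\,\rho\big).$$
The population $\beta$-ELBO is $\mathbb E_J\log q_S(X)-\beta R$. Up to the constant $\mathbb E\log p(X)$, it is the negative of
$$\mathcal L_\beta=K+(\beta-1)R.$$

We call a candidate an *exact fit* if $K=0$. It then matches $p$, its encoder is its posterior, and $R=I(X;S)$. The true model is an exact fit with rate $I^\star=I(X;Z)$.

At $\beta=1$ every exact fit is optimal. The following example, in the spirit of [8, 20], shows the consequence.

**Proposition 2.** *Let $T=f(Z)+U_T$ and $Y=\theta T+g(Z)+U_Y$, with independent standard Gaussian noises, and add any proxies whose only parent is $Z$. For every $\theta'\in\mathbb R$, some exact fit with one extra Gaussian latent coordinate has causal slope $\theta'$.*

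We therefore study the **minimum-rate principle**: among exact fits, choose one of least rate. Its trainable form is $\mathcal L_\beta$ with $\beta$ slightly above one.

## 4 Recovery of causal queries under hidden confounding

### 4.1 Finite confounders

Let $Z\in\{1,\dots,k\}$ with $k\ge2$. Measure its influence on $X_v$ by
$$L_v=\sup_{x,z,z'}\ \log\frac{p_v(x_v\mid x_{\mathrm{pa}(v)},z)}{p_v(x_v\mid x_{\mathrm{pa}(v)},z')}.$$

**Assumptions.** There are $m$ observed variables $W_1,\dots,W_m$, called proxies, such that:

- **(A1)** The proxies have no observed parents. Every other variable with $L_v>0$ descends from at most $m/2$ of them.
- **(A2)** Each proxy satisfies $L_i\le\kappa\varepsilon$, and $\|\sum_z c_z\,p_i(\cdot\mid z)\|\ge\varepsilon\sum_z|c_z|$ for all $c\in\mathbb R^k$.
- **(A3)** $\Lambda^2=\sum_{v\text{ not a proxy}}L_v^2$ is finite.

The graph is otherwise arbitrary, and proxies may cause treatments and outcomes. Assumption (A2) is completeness made quantitative: any linearly independent densities with bounded ratios satisfy it for some $\varepsilon\le1$ and $\kappa\ge1$. Several confounders can be treated as one vector, by grouping one proxy of each into a vector-valued proxy.

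**Theorem 3 (Exact recovery).** *Assume (A1)–(A3). There is a constant $C_0=C_0(k,\kappa)$ such that, if*
$$m\varepsilon\ge C_0(1+\Lambda),$$
*then every candidate satisfies*
$$R-I^\star\ \ge\ c\,D^2-B\sqrt K,$$
*where $c,B>0$ depend only on the true model.*

**Corollary 4.** *Under the conditions of Theorem 3:*

1. *The least rate of an exact fit is $I^\star$. Every exact fit attaining it has $D=0$, and so has the true interventional and counterfactual laws.*
2. *If $\beta>1$ and a candidate's loss $\mathcal L_\beta$ exceeds that of the true model by at most $\eta$, then*
$$c\,D^2\le \frac{B^2}{4}(\beta-1)+\frac{\eta}{\beta-1}.$$

Part 2 applies to a flow with a Gaussian prior of any dimension, although the true confounder is discrete. The term $\eta$ collects the approximation, estimation and optimization errors. When $\mathcal G$ has no edges, part 1 evaluates Wyner's common information of $X$ and shows that its optimizer is essentially unique.

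**Proof idea.** Given $S=s$, the decoder of each proxy implies a signed weighting of the true states. Fitting the data fixes the mixed moments of these $m$ weightings. If they all agree, these moments force them to select a single true state. A candidate can thus depart from the truth only by making them disagree. Disagreement of size $\tau$ saves at most $C(\Lambda^2+m\varepsilon^2)\tau$ nats, and costs order $m^2\varepsilon^2\tau$.

### 4.2 Arbitrary confounders

Now let $Z$ be arbitrary and write $X=(X_0,W_1,\dots,W_m)$. The vector $X_0$ is the causal system of interest, with any DAG. Let $D_0$ be the distance $D$ computed from the $X_0$-marginals of $q_S$ and $p_Z$.

**Assumptions.**

- **(B1)** The law of $(Z,X_0)$ does not depend on $m$, and $I(X_0;Z)<\infty$.
- **(B2)** The proxies have no observed parents or children. Given $Z=z$, each has law $\nu_z=(1+\varepsilon h_z)\nu$, with $\varepsilon=\varepsilon_m\le1/2$. Here $\nu$ is a fixed probability measure and $h$ is a fixed measurable function with $|h_z|\le1$ and $\int h_z\,d\nu=0$.
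- **(B3)** The map $z\mapsto h_z\in L^2(\nu)$ is injective.

Assumption (B3) is much weaker than completeness of a proxy. It allows binary proxies of a continuous confounder.

**Theorem 5 (Consistency).** *Assume (B1)–(B3) and $\varepsilon\ge m^{-1/2-o(1)}$. Suppose that either $m\varepsilon^2$ is bounded or the proxies take finitely many values. Consider any sequence of candidates with $R\le I^\star+o(1)$ and $K=O(m^{-j})$ for every $j$. Then $D_0\to0$.*

By Lemma 1, the interventional and counterfactual laws of $X_0$ are then asymptotically correct. The theorem covers exact fits of least rate. It also covers all candidates whose loss is at most that of the true model at $\beta=1+m^{-\log m}$, since these have $R\le I^\star$ and $K\le(\beta-1)I^\star$, with $I^\star=O(m)$.

### 4.3 Sharpness

With too few proxies, the principle ignores the confounder.

**Theorem 6.** *Assume (B1)–(B2), with $X_0=(T,Y)$, an edge $T\to Y$, and $T$ finite-valued. Every exact fit satisfies*
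$$\big\|q(y\mid \mathrm{do}(t))-p(y\mid t)\big\|\le 2\sqrt{2R}\,/\,p(t). \tag{1}$$

*(a) There is an exact fit with $R\le m\varepsilon\,(I(X_0;Z)+\log2)$.*

*(b) For every $\alpha>1/2$ there is a true model satisfying (B1)–(B3), with binary proxies and $\varepsilon=m^{-\alpha}$, that has exact fits with $R\to0$. In this model $T,Y\in\{\pm1\}$, $\mathbb E[Y\mid\mathrm{do}(t)]=0$ and $\mathbb E[Y\mid T=t]=t/4$.*

To compare (a) with Theorem 3, take $Z=\pm1$, $\nu$ uniform on $[-1,1]$ and $h_z(w)=zw$. These proxies satisfy (A2) with strength $\varepsilon/2$ and $\kappa=6$. Fix mechanisms for $(T,Y)$ with $\Lambda<\infty$ and nonzero confounding bias. Fits of least rate are then exact for $m\ge C/\varepsilon$, while for $m\le c/\varepsilon$ all fits of nearly least rate are biased. Part (b) shows that the exponent in Theorem 5 cannot be improved.

Finally, no other penalty of the same kind can succeed under completeness alone. On finite spaces, the rate of an exact fit equals $\mathbb E f(q_S)$ plus a constant, where $f$ is negative entropy.

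**Proposition 7.** *Let $T,Y,W_1,\dots,W_m$ be binary, with $T\to Y$ the only observed edge. Let $f$ be any continuous function of the decoder distribution. There is a two-state true model, with every proxy complete, and an exact fit with $D>0$ and $\mathbb Ef(q_S)\le\mathbb Ef(p_Z)$.*

## 5 Concluding remarks

Matching the observational distribution does not make a flexible causal generative model correct. Matching it at the least rate does, once there are enough proxies. The latent space then needs no constraint, and the required change to training is a single coefficient in the ELBO.

**Limitations.** Our results concern the population objective. They give no sample complexity and no guarantee that gradient descent finds a good optimum. The constants are not optimized, and $B$ can be large. Theorem 3 needs bounded likelihood ratios, which allows bounded shifts of logistic or Laplace noise but excludes shifts of Gaussian noise. Theorem 5 places no such restriction on $X_0$, but it is asymptotic and assumes identically distributed proxies.

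**Future work.** It remains to find convergence rates in Theorem 5, to treat proxies with observed parents, and to choose $\beta$ from data.

## References

[1] A. Alemi, B. Poole, I. Fischer, J. Dillon, R. Saurous, K. Murphy. Fixing a broken ELBO. ICML, 2018.

[2] E. Allman, C. Matias, J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. Ann. Statist., 2009.

[3] A. Almodóvar, A. Javaloy, J. Parras, S. Zazo, I. Valera. DeCaFlow: A deconfounding causal generative model. NeurIPS, 2025.

[4] V. Bogachev. *Measure Theory*, Vol. II, Section 10.10. Springer, 2007.

[5] V. Bogachev, A. Kolesnikov, K. Medvedev. Triangular transformations of measures. Sb. Math., 2005.

[6] E. Candès, C. Fernandez-Granda. Towards a mathematical theory of super-resolution. Comm. Pure Appl. Math., 2014.

[7] C. Cui, G. Xu. Identifiability of latent variable models with flexible latent distributions. arXiv:2611.23052.

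[8] A. D'Amour. On multi-cause approaches to causal inference with unobserved confounding. AISTATS, 2019.

[9] M. Hasan, S. Wei, A. Moharrer. Algebraic properties of Wyner common information solution under graphical constraints. arXiv:1701.05952.

[10] M. Hasan, S. Wei, A. Moharrer. Latent factor analysis of Gaussian distributions under graphical constraints. arXiv:2001.02712.

[11] I. Higgins et al. β-VAE: Learning basic visual concepts with a constrained variational framework. ICLR, 2017.

[12] Y. Hu, S. Schennach. Instrumental variable treatment of nonclassical measurement error models. Econometrica, 2008.

[13] P. Karakasis, W. Saad. From common information to canonical correlation analysis and beyond. arXiv:2610.28978.

[14] M. Kocaoglu, S. Shakkottai, A. Dimakis, C. Caramanis, S. Vishwanath. Applications of common entropy for causal inference. NeurIPS, 2020.

[15] M. Kuroki, J. Pearl. Measurement bias and effect restoration in causal inference. Biometrika, 2014.

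[16] G. Hardy, J. Littlewood, G. Pólya. *Inequalities*. Cambridge University Press, 1952.

[17] C. Louizos, U. Shalit, J. Mooij, D. Sontag, R. Zemel, M. Welling. Causal effect inference with deep latent-variable models. NeurIPS, 2017.

[18] W. Miao, Z. Geng, E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. Biometrika, 2018.

[19] L. Ramshaw. Blossoms are polar forms. Comput. Aided Geom. Design, 1989.

[20] S. Rissanen, P. Marttinen. A critical look at the consistency of causal estimation with deep latent variable models. NeurIPS, 2021.

[21] J. Saunderson, V. Chandrasekaran, P. Parrilo, A. Willsky. Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. SIAM J. Matrix Anal. Appl., 2012.

[22] J. Stoer, R. Bulirsch. *Introduction to Numerical Analysis*, Section 3.6. Springer, 2002.

[23] G. Tang, P. Shah. Guaranteed tensor decomposition: A moment approach. ICML, 2015.

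[24] Y. Wang, D. Blei. The blessings of multiple causes. J. Amer. Statist. Assoc., 2019.

[25] A. Wyner. The common information of two dependent random variables. IEEE Trans. Inf. Theory, 1975.

[26] G. Xu, W. Liu, B. Chen. Wyner's common information: Generalizations and a new lossy source coding interpretation. arXiv:1301.2237.

# Appendix

## A Preliminaries

### A.1 Proof of Lemma 1

For fixed $s,z$, let $\mathrm{err}_v=\|q_v(\cdot\mid X_{\mathrm{pa}(v)},s)-p_v(\cdot\mid X_{\mathrm{pa}(v)},z)\|$. Comparing the marginals of $X_{\mathrm{pa}(v)}$ and of $(X_v,X_{\mathrm{pa}(v)})$ gives
$$\mathbb E_{p_z}\mathrm{err}_v\le2\|q_s-p_z\|. \tag{2}$$
Replace the mechanisms one at a time in topological order. Since $\mathrm{err}_v\le2$,
$$\|q_s^\gamma-p_z^\gamma\|\le\sum_{v\ne T}\mathbb E_{p_z}[\varrho\,\mathrm{err}_v]\le2|V|\big(\Gamma\|q_s-p_z\|+\mathbb E_{p_z}[\varrho\mathbf 1\{\varrho>\Gamma\}]\big).$$
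Averaging over a coupling proves the bound.

Suppose that $D\to0$. As $\mathbb E\varrho=1$, there are couplings under which both $\|q_S-p_Z\|$ and $\|q_S^\gamma-p_Z^\gamma\|$ tend to zero in mean. We use the following theorem [4, 5]: if absolutely continuous laws on $\mathbb R^d$ converge in total variation, then their increasing triangular transport maps from the standard Gaussian converge in probability.

After converting uniform noises to Gaussian ones, $X$ and $X^\gamma$ are generated by these maps for $q_S$ and $q_S^\gamma$. Give the candidate and the true model the same noises. The law of $Z$ is fixed, so the pairs $(X,X^\gamma)$ converge in probability. The case $D=0$ follows from a constant sequence. ∎

### A.2 Proof of Proposition 2

Let $E_0,E_1,E_2$ be independent standard Gaussians, let $S=(Z,E_0)$, and take $a^2+b^2=1$ with $b>0$. Keep the proxy mechanisms and set
$$T=f(Z)+aE_0+bE_1,\qquad Y=\theta T+g(Z)+\frac{E_0-a(T-f(Z))}{\sqrt2\,b}+\frac{E_2}{\sqrt2}.$$
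Observationally, the two noise terms are $aE_0+bE_1$ and $(bE_0-aE_1+E_2)/\sqrt2$. These are independent standard Gaussians, so the fit is exact. Its causal slope is $\theta-a/(\sqrt2b)$, which takes every real value. ∎

### A.3 Symmetric polynomials

For $x\in\mathbb R^n$, let $\sigma_r(x)$ be the $r$th elementary symmetric polynomial. Put $U_r=\sigma_r/\binom nr$ and $P_j=\sum_ix_i^j$. Newton's identities and the bound $|P_j|\le P_2^{j/2}$ for $j\ge2$ give
$$\big|r!\,\sigma_r(x)-P_1^r\big|\le C_r\sum_{j=2}^r|P_1|^{r-j}P_2^{j/2}. \tag{3}$$

## B Exact recovery

In this section, $C$ denotes constants depending only on $(k,\kappa)$, and $B$ denotes constants depending only on the true model. Both may change between lines. We write $|\cdot|$ for the $\ell^1$ norm on $\mathbb R^k$, and call the unit vectors $e_1,\dots,e_k$ *vertices*. Put
$$\delta=\|J-M\|\le\min(2,\sqrt{2K}).$$
Unless marked otherwise, expectations involving $S$ are under $M$, and those involving $Z$ are under the true model.

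### B.1 Weightings implied by the proxies

By (A2) and the Hahn–Banach theorem, there are functions $u_{i,z}$ bounded by $1/\varepsilon$ with $\mathbb E[u_{i,z}(W_i)\mid Z]=\mathbf 1\{Z=z\}$. Replace $u_{i,k}$ by $1-\sum_{z<k}u_{i,z}$. Then $\mathbb E[u_i(W_i)\mid Z]=e_Z$, and $u_i$ takes values in
$$\mathcal A=\Big\{a\in\mathbb R^k:\ \sum_za_z=1,\ |a|\le A\Big\},\qquad A=2k/\varepsilon.$$
Define the following functions of $s$:
$$a_i=\int u_i\,q_i(\cdot\mid s),\qquad \bar a=\frac1m\sum_ia_i,\qquad \tau=\frac1{m^2}\sum_i|a_i-\bar a|^2.$$
For $C_0\ge2k$ we have $A\le m$, so
$$\tau\le4A^2/m\le4m. \tag{4}$$

Let $H$ be a set of $n\ge m/2$ proxies, and let $b$ be the mean of $(a_i)_{i\in H}$. By the triangle and Jensen inequalities,
$$n^{-2}\sum_{i\in H}|a_i-b|^2\le16\tau. \tag{5}$$

Let $\xi$ be a subvector of $X$ containing no member of $H$ and no descendant of one. By (A1), $\xi$ and the $W_i$, $i\in H$, are mutually independent given the latent variable, in both models. Hence any function $\Phi(\xi;(a_i)_{i\in H})$ that is bounded on $\mathcal A^H$ and affine in each $a_i$ satisfies
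$$\big|\mathbb E\,\Phi(\xi;(a_i))-\mathbb E\,\Phi(\xi;e_Z,\dots,e_Z)\big|\le\delta\sup|\Phi|. \tag{6}$$
Indeed, the two terms are the means of the observable $\Phi(\xi;(u_i(W_i)))$ under $M$ and under $p$.

We next extend (6) to smooth functions of $b$. Set
$$d(b)=\min_z|b-e_z|,\qquad \Omega(b)=\sum_zb_z^2(1-b_z)^2.$$
On the hyperplane $\sum_zb_z=1$, the function $\Omega$ vanishes only at the vertices. These zeros are nondegenerate, and $\Omega$ grows quartically. Therefore
$$d^2+d^4\le C\Omega,\qquad(1+|b|)^2\le C(1+\sqrt\Omega). \tag{7}$$

**Lemma 8.** *Let $H,b,\xi$ be as above, with $n\ge4$.*

*(i) $\mathbb E\,\Omega(b)\le C\,\mathbb E(\tau+\tau^2)+B\delta$.*

*(ii) Let $f_\xi:\mathcal A\to\mathbb R$ be uniformly bounded $C^2$ functions, determined by the true model. Suppose that their second derivatives along any direction $h$ of the hyperplane are at most $\eta|h|^2$ in absolute value. Then*
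$$|\mathbb Ef_\xi(b)-\mathbb Ef_\xi(e_Z)|\le C\eta\,\mathbb E(\tau+\tau^2)+B\delta.$$

*Proof.* Fix a basis of the polynomials of degree at most four that consists of powers $(\lambda\cdot a)^r$ of linear forms. To each power associate $U_r(x)$, where $x=(\lambda\cdot a_i)_{i\in H}$, and extend linearly. This assigns to each polynomial $F$ its polar form $F^\sharp$, which is affine in each $a_i$ and satisfies $F^\sharp(a,\dots,a)=F(a)$.

With $\bar x=\lambda\cdot b$, we have
$$U_r(x)=\sum_{j=0}^r\binom rj\bar x^{\,r-j}\,U_j(x-\bar x).$$
The term $j=1$ vanishes. For $j\ge2$, (3) and (5) give $|U_j(x-\bar x)|\le C\tau^{j/2}$. By (7), a polynomial with coefficients bounded by $\eta$ therefore satisfies
$$|F^\sharp-F(b)|\le C\eta\big((1+|b|)^2\tau+\tau^2\big)\le C\eta\big(\tau+\tau\sqrt{\Omega(b)}+\tau^2\big). \tag{8}$$

(i) Since $\Omega$ vanishes at the vertices, (6) gives $\mathbb E\,\Omega^\sharp\le B\delta$. Apply (8) to $\Omega$, and use $C\tau\sqrt\Omega\le\Omega/2+C^2\tau^2/2$.

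(ii) The affine function $\sum_zb_zf_\xi(e_z)$ is covered by (6). Subtracting it, we may assume that $f=f_\xi$ vanishes at the vertices. Taylor's formula along an edge then gives $|f'(e_z)[e_{z'}-e_z]|\le2\eta$. Expanding at the nearest vertex yields a bound that we also use later:
$$|f(b)|\le C\eta(d+d^2)\le C\eta\sqrt{\Omega(b)}. \tag{9}$$
Consider the cubic
$$F_\xi(b)=\sum_{z,z'}b_z^2\,b_{z'}\,f'(e_z)[e_{z'}-e_z].$$
On the hyperplane it equals $\sum_zb_z^2f'(e_z)[b-e_z]$, so it has the same value and derivative as $f$ at every vertex. Hence
$$|f-F_\xi|\le C\eta(1+|b|)d^2\le C\eta\,\Omega.$$
Also $|\mathbb EF_\xi^\sharp|\le B\delta$ by (6). Combining these two bounds with (8) and (i) proves (ii). ∎

### B.2 A comparison decoder

We build a decoder $g_s=\prod_vg_v$ from the weightings alone. If $L_v=0$, let $g_v=p_v$. Otherwise, let $H$ be the set of proxies that are neither $v$ nor ancestors of $v$. By (A1), $n=|H|\ge m/2$. Put $\xi=(x_v,x_{\mathrm{pa}(v)})$ and
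$$\ell_z(\xi)=\log\frac{p_v(x_v\mid x_{\mathrm{pa}(v)},z)}{p_v(x_v\mid x_{\mathrm{pa}(v)},1)},\qquad y_z=e^{\ell_z/n}-1.$$
For $C_0$ large we have $|y_z|\le2L_v/n$, and $|a\cdot y|\le1/2$ for all $a\in\mathcal A$. Define
$$G=\prod_{i\in H}(1+a_i\cdot y),\qquad N=\int G\,p_v(dx_v\mid x_{\mathrm{pa}(v)},1),\qquad g_v=\frac GN\,p_v(\cdot\mid x_{\mathrm{pa}(v)},1).$$
Three properties are immediate:

- $|\log(g_s/p)|\le B$.
- As an element of $L^1$, $g_s$ is a $B$-Lipschitz function of $(a_1,\dots,a_m)$.
- If all $a_i$ equal $e_z$, then $G=e^{\ell_z}$, $N=1$ and $g_s=p_z$.

**Lemma 9 (What disagreement can save).**
$$\mathbb E\log\frac{g_S(X)}{p(X)}\ge I^\star-C(\Lambda^2+m\varepsilon^2)\,\mathbb E\tau-B\delta.$$

*Proof.* Fix $v$ with $L_v>0$. The normalizer $N$ is affine in each $a_i$, so (6) gives $\mathbb E\log N\le\mathbb EN-1\le B\delta$.

Let $f_\xi(b)=n\log(1+b\cdot y)$. Expand each $\log(1+a_i\cdot y)$ around $b\cdot y$. The linear terms cancel, and (5) gives
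$$0\le f_\xi(b)-\log G\le2\sum_{i\in H}\big((a_i-b)\cdot y\big)^2\le CL_v^2\tau. \tag{10}$$
We have $f_\xi(e_z)=\ell_z$, and Lemma 8(ii) applies with $\eta=32L_v^2/m$. By (4), $\tau+\tau^2\le5m\tau$. Therefore
$$\mathbb E\log(G/N)\ge\mathbb E\,\ell_Z-CL_v^2\,\mathbb E\tau-B\delta.$$

Sum over $v$, using $\sum_vL_v^2\le\Lambda^2+m\kappa^2\varepsilon^2$. This compares $\mathbb E\log(g_S/p_{z=1})$ with $\mathbb E\log(p_Z/p_{z=1})$. Finally, $\log(p_{z=1}/p)$ is bounded, so its means in the two models differ by at most $B\delta$. ∎

**Lemma 10 (What disagreement costs).**
$$\sum_{i=1}^m\mathbb E\|q_i-g_i\|^2\ge\Big(\frac{m^2}{2A^2}-Cm\varepsilon^2\Big)\mathbb E\tau-B\delta.$$

*Proof.* For proxy $i$, the set $H$ consists of all other proxies, and $AL_i\le2k\kappa$. Thus $(1+b\cdot y)^n\le C$ on $\mathcal A$. The function
$$b\mapsto(1+b\cdot y)^n-\sum_zb_ze^{\ell_z}$$
vanishes at the vertices, and its second derivatives are bounded by $C\varepsilon^2$. By (9) and (10),
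$$\Big|G-\sum_zb_ze^{\ell_z}\Big|\le C\varepsilon^2\big(\sqrt{\Omega(b)}+\tau\big).$$
The signed density $\sum_zb_zp_i(\cdot\mid z)$ has mass one, so $|N-1|$ obeys the same bound. Consequently,
$$\Big\|g_i-\sum_zb_zp_i(\cdot\mid z)\Big\|\le C\varepsilon^2\big(\sqrt{\Omega(b)}+\tau\big).$$

Integrating $u_i$ against $q_i-\sum_zb_zp_i(\cdot\mid z)$ gives $a_i-b$. Hence
$$|a_i-b|^2/A^2\le2\|q_i-g_i\|^2+C\varepsilon^4\big(\Omega(b)+\tau^2\big).$$
By Lemma 8(i) and $\tau\le4A^2$, the last term has mean at most $C\varepsilon^2\mathbb E\tau+B\delta$. Since $a_i-b=\frac m{m-1}(a_i-\bar a)$, the left sides sum to at least $m^2\tau/A^2$. ∎

### B.3 Proof of Theorem 3

Let $J_s$ be the law of $X$ given $S=s$ under $J$, and let $J_{s,i}$ be its $W_i$-marginal. Then
$$R\ge I_J(X;S)=\mathbb E_J\,\mathrm{KL}(J_S\|g_S)+\mathbb E_J\log\frac{g_S(X)}{p(X)}.$$
The proxies are independent under $g_s$, so $\mathrm{KL}(J_s\|g_s)\ge\sum_i\mathrm{KL}(J_{s,i}\|g_i)$. Apply Pinsker's inequality to each side and average the two bounds:
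$$\mathrm{KL}(J_s\|g_s)\ge\tfrac14\|J_s-g_s\|^2+\tfrac14\sum_i\|J_{s,i}-g_i\|^2.$$

We have $\mathbb E_J\|J_S-q_S\|\le2\delta$, and all remaining integrands are bounded. We can therefore replace $J_s$ by $q_s$, and $\mathbb E_J$ by $\mathbb E_M$, at a cost of $B\delta$. Lemmas 9 and 10 give
$$R-I^\star+B\delta\ge\tfrac14\mathbb E\|q_S-g_S\|^2+\Big(\frac{m^2\varepsilon^2}{32k^2}-C(\Lambda^2+m\varepsilon^2)\Big)\mathbb E\tau. \tag{11}$$
The hypothesis implies $m\ge m\varepsilon\ge C_0$ and $\Lambda\le m\varepsilon/C_0$. For $C_0$ large, the coefficient of $\mathbb E\tau$ is thus at least one.

Let $\hat Z$ index the vertex nearest to $\bar a(S)$. Then $|a_i-e_{\hat Z}|\le m\sqrt\tau+d(\bar a)$. Apply Lemma 8(i) with $H$ the set of all proxies. With (4), (7) and the Lipschitz property of $g_s$, we obtain
$$\mathbb E\,d(\bar a)^2+\mathbb E\|g_S-p_{\hat Z}\|^2\le B(\mathbb E\tau+\delta).$$
By (6), the laws of $\hat Z$ and $Z$ differ in $L^1$ by at most $\mathbb E\,d(\bar a)+B\delta$. Coupling them maximally gives
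$$D\le\mathbb E\|q_S-g_S\|+\mathbb E\|g_S-p_{\hat Z}\|+\mathbb E\,d(\bar a)+B\delta.$$
Square this inequality and use (11) and $\delta\le2$. The result is $cD^2\le R-I^\star+B\delta$, and $\delta\le\sqrt{2K}$. ∎

**Proof of Corollary 4.** For part 1, set $K=0$ and apply Lemma 1. For part 2, put $\lambda=\beta-1$. The hypothesis reads $K+\lambda(R-I^\star)\le\eta$. Hence
$$cD^2\le(\eta-K)/\lambda+B\sqrt K\le\eta/\lambda+\lambda B^2/4.\qquad∎$$

## C Proof of Theorem 5

Here, expectations involving $S$ are under $J$, and constants do not depend on $m$. Let $\mu$ be the law of $X_0$. Let $J_{s,0},J_{s,1},\dots,J_{s,m}$ be the marginals of $J_s$ on $X_0,W_1,\dots,W_m$.

Form $\tilde J$ by replacing each $J_s$ with the product of these marginals. Since $q_s$ is a product over the same blocks, $\mathrm{KL}(J\|\tilde J)\le K$. Thus $\|J-\tilde J\|\le\sqrt{2K}$.

Compare $J_s$ with the product $\mu\otimes\nu^m$:
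$$I_J(X;S)+\mathrm{KL}(p\,\|\,\mu\otimes\nu^m)\ge I_J(X_0;S)+\sum_{i=1}^m\mathbb E\,\mathrm{KL}(J_{S,i}\|\nu).$$
For the true model this is an equality, with all terms finite. Subtracting gives
$$I_J(X_0;S)-I(X_0;Z)+\Delta\le R-I^\star\le o(1), \tag{12}$$
where
$$\Delta=\sum_{i=1}^m\mathbb E\,\mathrm{KL}(J_{S,i}\|\nu)-m\,\mathbb E\,\mathrm{KL}(\nu_Z\|\nu).$$

**Step 1: the latent variable contains a copy of the confounder.** Fix a bounded function $\phi$ with $\int\phi\,d\nu=0$. Put
$$x_i=\varepsilon^{-1}\!\int\phi\,dJ_{S,i},\qquad\bar x=\frac1m\sum_ix_i,\qquad\tau=\frac1{m^2}\sum_ix_i^2,\qquad\theta=\int\phi\,h_Z\,d\nu.$$
Since $\mathrm{KL}(\nu_z\|\nu)\le\varepsilon^2$, (12) bounds $\sum_i\mathbb E\,\mathrm{KL}(J_{S,i}\|\nu)$ by $m\varepsilon^2+C$. Pinsker's inequality and $|x_i|\le C/\varepsilon$ give
$$\mathbb E\tau\le C\big(m^{-1}+(m\varepsilon)^{-2}\big)\le m^{-1+o(1)},\qquad\tau\le C/(m\varepsilon^2)\le m^{o(1)}.$$
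Hence $\mathbb E\tau^j\to0$ for every $j\ge1$.

For bounded $\psi$, consider the observable $\psi(X_0)\,U_r\big((\phi(W_i)/\varepsilon)_i\big)$. Comparing its means under $\tilde J$ and $J$ yields
$$\mathbb E[\psi(X_0)U_r(x)]=\mathbb E[\psi(X_0)\theta^r]+O(\varepsilon^{-r}\sqrt K),$$
and the error tends to zero. By (3),
$$\Big|\frac{r!\binom mr}{m^r}\,U_r(x)-\bar x^{\,r}\Big|\le C_r\sum_{j=2}^r|\bar x|^{r-j}\tau^{j/2}.$$
For $\psi=1$ and even $r$, Young's inequality shows that $\mathbb E\bar x^{\,r}$ is bounded. Hölder's inequality then shows that the right side tends to zero in mean, for every $r$. Thus
$$\mathbb E[\psi(X_0)\bar x^{\,r}]\to\mathbb E[\psi(X_0)\theta^r]. \tag{13}$$

Choose an orthonormal basis $\phi_1,\phi_2,\dots$ of the mean-zero subspace of $L^2(\nu)$, consisting of bounded functions. For fixed $N$, let $\hat\Theta,\Theta\in\mathbb R^N$ collect the variables $\bar x$ and $\theta$ for $\phi_1,\dots,\phi_N$. Applying (13) to linear combinations gives convergence of all mixed moments. Since $\Theta\in[-1,1]^N$, the method of moments gives
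$$\mathbb E[\psi(X_0)F(\hat\Theta)]\to\mathbb E[\psi(X_0)F(\Theta)] \tag{14}$$
for every bounded $F$ that is almost surely continuous at $\Theta$. This holds first for $\psi\ge0$, and then for all bounded $\psi$ by linearity.

**Step 2: the proxies save no rate.** We show that $\liminf\Delta\ge0$. Let $\bar J=m^{-1}\sum_{i\ge1}J_{S,i}$. By convexity,
$$\Delta\ge m\,\mathbb E\,\mathrm{KL}(\bar J\|\nu)-m\,\mathbb E\,\mathrm{KL}(\nu_Z\|\nu).$$

*Suppose that $m\varepsilon^2$ is bounded.* Let $\chi$ be $\hat\Theta$ with each coordinate clipped to $[-1,1]$. The Donsker–Varadhan inequality with test function $\varepsilon\sum_{j\le N}\chi_j\phi_j$ gives
$$\mathrm{KL}(\bar J\|\nu)\ge\varepsilon^2\big(\chi\cdot\hat\Theta-\tfrac12|\chi|_2^2-O_N(\varepsilon)\big)\ge\varepsilon^2\big(\tfrac12|\chi|_2^2-O_N(\varepsilon)\big).$$
Also $\mathrm{KL}(\nu_z\|\nu)=\varepsilon^2\big(\frac12\int h_z^2\,d\nu+O(\varepsilon)\big)$. By (14),
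$$\liminf\Delta\ge-C\,\mathbb E\Big[\int h_Z^2\,d\nu-|\Theta|_2^2\Big].$$
The right side tends to zero as $N\to\infty$, by Parseval's identity.

*Suppose that $\nu$ has finite support.* On $[0,1]$,
$$t\log t=t-1+\sum_{j\ge2}\frac{(1-t)^j}{j(j-1)}.$$
Apply this to $\bar J(w)$ and $\nu_Z(w)$, for each $w$ in the support. All linear terms have equal means. For $j\le m$, Maclaurin's inequality $U_1^j\ge U_j$ for nonnegative numbers [16] gives
$$\mathbb E(1-\bar J(w))^j\ge\mathbb E\,U_j\big((1-J_{S,i}(w))_{i\ge1}\big)\ge\mathbb E(1-\nu_Z(w))^j-\sqrt{2K}.$$
For $j>m$, use $\nu_Z(w)\ge\nu(w)/2$ and $\sum_{j>m}\frac1{j(j-1)}=\frac1m$. Then
$$\Delta\ge-\sum_w\Big(m\sqrt{2K}+(1-\nu(w)/2)^m\Big)\to0.$$

In both cases, (12) gives
$$\limsup I_J(X_0;S)\le I(X_0;Z). \tag{15}$$

**Step 3: the copy uses up all the rate.** Fix $\eta\in(0,1/2)$. By (B3), the coefficients $\int\phi_jh_Z\,d\nu$ generate $\sigma(Z)$. We can therefore choose $N$ and a finite partition of $\mathbb R^N$ into boxes, with boundaries that are null for $\Theta$, such that the cell $Z^\circ$ containing $\Theta$ satisfies
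$$I(X_0;Z^\circ)\ge I(X_0;Z)-\eta.$$
Let $\hat Z$ be the cell containing $\hat\Theta$. It is a function of $S$.

For each cell $c$, let $\mu_c=(1-\eta)\,\mathrm{Law}(X_0\mid Z^\circ=c)+\eta\mu$, with $\mu_c=\mu$ for null cells. The functions $\psi_c=\log(d\mu_c/d\mu)$ are bounded, and
$$\mathbb E\,\psi_{Z^\circ}(X_0)\ge I(X_0;Z^\circ)+\log(1-\eta)\ge I(X_0;Z)-3\eta.$$
Consequently,
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(X_0\mid Z)\,\|\,\mu_{Z^\circ}\big)=I(X_0;Z)-\mathbb E\,\psi_{Z^\circ}(X_0)\le3\eta.$$
Likewise, by (14) and (15),
$$\mathbb E\,\mathrm{KL}(J_{S,0}\,\|\,\mu_{\hat Z})=I_J(X_0;S)-\mathbb E\,\psi_{\hat Z}(X_0)\le3\eta+o(1).$$

By (14), $\hat Z$ and $Z^\circ$ can be coupled to agree with probability tending to one. Passing from $J$ to the candidate's prior and decoder costs $O(\sqrt K)$. Pinsker's inequality now gives $\limsup D_0\le2\sqrt{6\eta}$. Let $\eta\to0$. ∎

## D Sharpness

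### D.1 Proof of Theorem 6

For an exact fit, Pinsker's inequality gives $\mathbb E\|q_S(t,y)-p(t,y)\|\le\sqrt{2R}$. The argument for (2) then yields (1).

In both constructions we use the posterior as encoder, together with the bound
$$I(X;S)\le\mathbb E\,\mathrm{KL}(q_S\,\|\,\mu\otimes\nu^m), \tag{16}$$
where $\mu$ is the law of $(T,Y)$. Because of the edge $T\to Y$, every law of $(T,Y)$ is an admissible decoder.

**(a)** Draw a set $H$ independently of $(Z,X_0)$, including each proxy independently with probability $\varepsilon$. Draw $W_i$ from $(1+h_Z)\nu$ if $i\in H$, and from $\nu$ otherwise. This reproduces $p$.

Let $S=(H,Z)$ if $H\ne\emptyset$, and $S=\emptyset$ otherwise. Given $S=\emptyset$, the law of $X$ is $\mu\otimes\nu^m$. Thus $S$ defines an exact fit, and (16) gives
$$R\le\Pr(H\ne\emptyset)\,I(X_0;Z)+\mathbb E|H|\log2\le m\varepsilon\,(I(X_0;Z)+\log2).$$

**(b)** Fix an integer $r>1/(2\alpha-1)$ and take $m$ large. Let $Z=\cos\vartheta$, with $\vartheta$ uniform on $[0,\pi]$, and put $\psi(Z)=\frac12\operatorname{sign}\cos(2r\vartheta)$. Given $Z$, let $T,Y,W_1,\dots,W_m$ be independent signs with
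$$\mathbb E[T\mid Z]=\mathbb E[Y\mid Z]=\psi(Z),\qquad\mathbb E[W_i\mid Z]=\varepsilon Z.$$
Then $\mathbb E[Y\mid\mathrm{do}(t)]=0$ and $\mathbb E[Y\mid T=t]=t/4$.

The cosine series of $\psi$ contains only odd multiples of the frequency $2r$. Hence $\mathbb E[\psi(Z)Z^j]=0$ for $0\le j<2r$. Since
$$4p(t,y\mid Z)=1+ty/4+(t+y)\psi(Z),$$
all conditional laws of $Z$ given $(T,Y)$ have the same moments up to order $2r-1$. They therefore share their $r$-point Gauss quadrature rule $\pi_r$, a probability measure on $[-1,1]$.

Fix $(t,y,w)$ and let $f(z)=\prod_i(1+\varepsilon zw_i)$, so that $p(w\mid t,y)=2^{-m}\mathbb E[f(Z)\mid t,y]$. The Gauss error formula [22] states that
$$\mathbb E[f(Z)\mid t,y]-\int f\,d\pi_r=c'\,\frac{f^{(2r)}(\zeta)}{(2r)!}$$
for some $\zeta\in[-1,1]$. Here $c'\in[0,4^r]$ is the conditional mean square of the monic polynomial vanishing at the nodes. The right side equals $c'f(\zeta)\,\sigma_{2r}(x)$, with $x_i=\varepsilon w_i/(1+\varepsilon\zeta w_i)$.

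Put $\omega=\varepsilon\sqrt m\to0$, so that $P_2\le4\omega^2$. If $\sigma_{2r}(x)<0$, then (3) forces $|P_1|\le C\omega$ and $\sigma_{2r}(x)\ge-C\omega^{2r}$. In that case $(\log f)'(\zeta)=P_1$ is bounded, and $|(\log f)''|\le4\omega^2$ on $[-1,1]$. Hence $f(\zeta)\le C\int f\,d\pi_r$. In all cases,
$$\mathbb E[f(Z)\mid t,y]\ge(1-\eta)\int f\,d\pi_r,\qquad\eta=C\omega^{2r}.$$

It follows that
$$p=(1-\eta)\int\mu\otimes\nu_z^m\,\pi_r(dz)+\eta\,p'$$
for some probability distribution $p'$. Decompose $p'$ into point masses. This defines an exact fit, and (16) gives
$$R\le m\varepsilon^2+C\eta m=O\big(m^{1-2\alpha}+m^{1-r(2\alpha-1)}\big)\to0.\qquad∎$$

### D.2 Proof of Proposition 7

The decoder distributions are the products over the blocks $(T,Y),W_1,\dots,W_m$. Let $\mathcal V(p)$ be the infimum of $\mathbb Ef(q_S)$ over exact fits of $p$. This function is finite and convex on the probability simplex, so it is continuous in the interior.

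Suppose that the proposition fails. Then
$$\mathcal V\big(\lambda q+(1-\lambda)q'\big)=\lambda f(q)+(1-\lambda)f(q')$$
for all $\lambda\in(0,1)$ and all positive products $q,q'$ that differ on every proxy. By continuity, this holds for all positive products.

Taking $q=q'$ gives $\mathcal V(q)=f(q)$. If $q$ and $q'$ differ in only one block, their mixture is again a product. Hence $f$ is affine in each block, and by continuity it is the restriction of a linear functional of the joint distribution.

All exact fits of a given $p$ then have the same penalty. One of them is $S=X$, which has $D>0$. This is a contradiction. ∎
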